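# A Sharp Local Precision Threshold for Quantized Decentralized Stochastic Learning over Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantized push-sum method of Taheri, Mokhtari, Hassani and Pedarsani for stochastic learning over a directed graph. Their analysis requires a relative quantization error smaller than the spectral gap. A later variant allows any error below one, but damps the averaging step by the spectral gap. We show that neither restriction is needed. The unmodified method converges whenever each node $i$ has error $\omega_i<a_{ii}/(2-a_{ii})$, where $a_{ii}$ is its own self-weight. For unbiased quantizers, $\omega_i^2<a_{ii}/(2-a_{ii})$ suffices. Both thresholds are sharp. Below them we prove linear convergence for gossip and the rate $O(1/\sqrt{nT})$ for convex and non-convex losses, without bounded gradients. Quantization enters the bounds only through a factor determined by the pairs $(a_{ii},\omega_i)$. For an arbitrary error $\omega<1$, a network-independent damping suffices, and it multiplies the mixing time by only $O(1/(1-\omega))$.

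## 1 Introduction

In decentralized learning, $n$ nodes cooperate to minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

and only node $i$ can sample gradients of $f_i$. Each node alternates a gradient step with a weighted average of its neighbors' models. When links are one-way, the weight matrix $A$ is usually only column stochastic, and the push-sum protocol corrects the resulting imbalance.

Large models make these exchanges expensive. Taheri et al. (2020) therefore combined push-sum with quantization of differences. They proved linear convergence for gossip and the rate $O(1/\sqrt{nT})$ for learning. If $A^t$ approaches its limit like $C\lambda^t$, their learning theorems require bounded stochastic gradients and a relative quantization error

$$\omega\le\Big[6\big(1+\|A-I\|_2^2\big)\Big(1+\frac{6C^2}{(1-\lambda)^2}\Big)\Big]^{-1/2}\le\frac{1-\lambda}{6C}.\tag{1}$$

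On a directed cycle this means $\omega=O(n^{-2})$. Toghani and Uribe (2022) allowed every $\omega<1$ by adding a consensus step size proportional to $(1-\omega)(1-\lambda)$. Their gossip time is quadratic in both $1/(1-\omega)$ and $1/(1-\lambda)$. They conjectured that the dependence should be linear, and left open the removal of the bounded-gradient assumption.

Our contributions are as follows.

- For the algorithms of Taheri et al., unchanged, we replace (1) by the local condition $\omega_i<a_{ii}/(2-a_{ii})$. On a directed cycle of any length with the standard weights, this is $\omega<1/3$. For unbiased quantizers it improves to $\omega<1/\sqrt3$.
- We prove that the first threshold is attained on every bipartite digraph, and the second on every directed cycle, for every choice of weights.
- We prove convex and non-convex rates without bounded gradients. For doubly stochastic weights they match the standard bounds for *unquantized* decentralized SGD, including the lower-order terms, up to a local factor.
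- For every $\omega<1$ the consensus step size $(1-\omega)/4$ works on all networks. This gives the linear dependence conjectured by Toghani and Uribe; Remark 4 has the precise comparison.

**Notation.** A matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$ and mean row $\bar x$, and $|X|^2=\frac1n\sum_i\|x_i\|^2$. Norms on $\mathbb R^d$ are Euclidean, $\|\cdot\|_2$ is the spectral norm, and $\mathbf 1$ is the all-ones vector.

### 1.1 Prior Work

**Gossip and decentralized optimization.** Lian et al. (2017) proved linear speedup for decentralized SGD. Koloskova et al. (2020) separated the effects of noise and data heterogeneity in its rate. Once the consensus error is bounded, our descent arguments follow these works.

**Decentralized learning over directed graphs.** Push-sum is due to Kempe et al. (2003). It was analyzed for optimization by Nedić and Olshevsky (2015) and Assran et al. (2019), among others. For exact communication, Liang et al. (2023) describe the network by a weighted spectral gap and the skewness of its stationary vector, and give a nearly optimal multi-round method. We use the same weighted norm.

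**Quantized decentralized learning.** For consensus with symmetric weights and logarithmic quantizers, Carli et al. (2010) found the threshold $(1+\lambda_{\min})/(3-\lambda_{\min})$. This is the closest precedent for ours, which applies to nonsymmetric weights, node-dependent precision and stochastic learning. Koloskova et al. (2019) introduced CHOCO-Gossip and CHOCO-SGD. Zhang et al. (2023) obtained a gossip rate linear in the spectral gap, and Islamov et al. (2024) handled arbitrary heterogeneity by momentum tracking. These works concern undirected graphs. On directed graphs, Song et al. (2022) proved linear convergence of a damped compressed push-pull method for deterministic strongly convex problems. For stochastic compressed push-sum, the best previous bounds we know are those of Toghani and Uribe (2022).

Our proof uses the dissipativity viewpoint of control theory (Willems, 1972). The main ingredients are an exact energy identity at each node and a square-root estimate that takes the place of diagonalizing $A$.

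## 2 Network Model

**Assumption 1 (Graph structure).** The directed graph has $n\ge2$ nodes and is strongly connected.

**Assumption 2 (Weight matrix).** The matrix $A=(a_{ij})$ is nonnegative and column stochastic. Moreover, $a_{ij}>0$ exactly when $i=j$ or there is an edge from $j$ to $i$.

Under these assumptions $A$ has a positive stochastic vector $\phi$ with $A\phi=\phi$. Put $\Pi=\phi\mathbf 1^T$. There are $C\ge1$, $\lambda\in(0,1)$ and $\delta\in(0,1]$ such that

$$\|A^t-\Pi\|_2\le C\lambda^t,\qquad [A^t\mathbf 1]_i\ge\delta\qquad(t\ge0);$$

see Proposition 2.1 of Taheri et al. (2020).

We use the norm $\|X\|_\phi^2=\frac1n\sum_i\|x_i\|^2/(n\phi_i)$ and its induced operator norm. Define the mixing time and the imbalance by

$$\tau=\max\Big\{\sum_{t\ge0}\|A^t-\Pi\|_\phi,\ \max_i\frac1{1-a_{ii}}\Big\},\qquad 
\kappa^2=\sup_{i,\ t\ge1}\frac{\phi_i}{\phi_{\min}[A^t\mathbf 1]_i^2}.$$

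**Proposition 2.1.** With $\beta=\|A-\Pi\|_\phi$,

$$\sum_{t\ge0}\|A^t-\Pi\|_\phi\le\min\Big\{\frac1{1-\beta},\frac{3+\log(2C\sqrt n)}{1-\lambda}\Big\},\qquad
1\le\kappa\le\min\Big\{\frac{\phi_{\max}}{\phi_{\min}},\frac{(2C\sqrt n)^{1/2}}{\delta}\Big\}.$$

The *threshold* of node $i$ is

$$\theta_i=\frac{a_{ii}}{2-a_{ii}}\in(0,1).$$

**Example 1 (Standard weights).** Let each node $j$ split its weight equally among its $d_j^{\rm out}$ out-neighbors, itself included. Then $\theta_i=1/(2d_i^{\rm out}-1)$, and the second entry in the definition of $\tau$ is at most $2$.

## 3 Push-sum for Directed Graphs

Exact push-sum iterates $X(t+1)=AX(t)$ and $y(t+1)=Ay(t)$ from $y(1)=\mathbf 1$. Since $x_i(t)\to n\phi_i\bar x(1)$ and $y_i(t)\to n\phi_i$, every ratio $x_i(t)/y_i(t)$ tends to the initial mean. For optimization, node $i$ also subtracts a gradient evaluated at its current ratio.

## 4 Quantized Push-sum for Directed Graphs

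We recall the two algorithms of Taheri et al. (2020). Node $i$ and its out-neighbors hold a common estimate $\hat x_i$ of $x_i$. In round $t$, the node sends the scalar $y_i(t)$ and a quantization $Q_i(t)$ of the difference $v_i(t)=x_i(t)-\hat x_i(t)$. The nodes then compute

$$\begin{aligned}
\hat x_i(t+1)&=\hat x_i(t)+Q_i(t),\\
w_i(t+1)&=x_i(t)-\hat x_i(t+1)+\textstyle\sum_j a_{ij}\hat x_j(t+1),\\
y_i(t+1)&=\textstyle\sum_j a_{ij}y_j(t),\qquad z_i(t+1)=w_i(t+1)/y_i(t+1).
\end{aligned}$$

**Algorithm 1 (Gossip)** sets $x_i(t+1)=w_i(t+1)$.

**Algorithm 2 (Learning)** sets $x_i(t+1)=w_i(t+1)-\alpha g_i(t)$, where $g_i(t)$ is a stochastic gradient of $f_i$ at $z_i(t+1)$.

## 5 Convergence Analysis

The proofs are in the Appendix.

**Assumption 3 (Quantization).** Conditionally on the past, the error $e_i(t)=Q_i(t)-v_i(t)$ satisfies $\mathbb E\|e_i(t)\|^2\le\omega_i^2\|v_i(t)\|^2$, where $0\le\omega_i<1$.

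The quantizers may be biased and may change with time. We call them *unbiased* if, conditionally on the past, the errors $e_i(t)$ have mean zero and are independent across nodes.

**Assumption 4 (Initialization).** We have $\hat x_i(1)=0$ and $y_i(1)=1$. In Algorithm 2, also $x_i(1)=0$.

**Assumption 5 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 6 (Bounded variance).** Conditionally on the past and on the messages of round $t$, the $g_i(t)$ are independent, have means $\nabla f_i(z_i(t+1))$, and have variances at most $\sigma^2$.

Theorems 5.1–5.3 assume the local condition

$$\omega_i<\theta_i\quad\text{for every }i,\tag{2}$$

and depend on the quantizers only through

$$M=\max_i\frac{1-\omega_i}{1-\omega_i/\theta_i}.$$

Exact communication gives $M=1$, and $\omega_i\le\theta_i/2$ gives $M\le2$. Throughout, $M$, $\tau$ and $\kappa$ may be replaced by upper bounds.

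**Theorem 5.1 (Gossip).** Under Assumptions 1–4 and (2), Algorithm 1 satisfies, for all $t\ge1$,

$$\frac1n\sum_i\mathbb E\|z_i(t+1)-\bar x(1)\|^2\le17\kappa^2\exp\Big(-\frac{t}{9M^2\tau}\Big)|X(1)|^2.\tag{3}$$

For learning, define

$$\alpha_0=\frac1{12L\kappa M\tau},\qquad \Gamma=\kappa M(\sqrt\tau\,\sigma+\tau\zeta),\qquad 
\Psi=\frac1{nT}\sum_{t=1}^T\sum_i\mathbb E\|z_i(t+1)-\bar x(t)\|^2.$$

The heterogeneity $\zeta$ is specified in each theorem.

**Theorem 5.2 (Convex Objectives).** Let Assumptions 1–6 and (2) hold. Let every $f_i$ be convex and let $x^\star$ minimize $f$. Put $R=\|x^\star\|$ and $\zeta^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$. For $0<\alpha\le\alpha_0$ and $T\ge1$, Algorithm 2 satisfies

$$\frac1{nT}\sum_{t=1}^T\sum_i\mathbb Ef(z_i(t+1))-f(x^\star)\le\frac{3R^2}{\alpha T}+\frac{3\alpha\sigma^2}{n}+125\alpha^2L\Gamma^2.\tag{4}$$

For $\alpha=\min\{\alpha_0,\ R\sqrt n/(\sigma\sqrt T),\ (R^2/(L\Gamma^2T))^{1/3}\}$, the right side is

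$$O\Big(\frac{\sigma R}{\sqrt{nT}}+L^{1/3}\Big(\frac{\Gamma R^2}{T}\Big)^{2/3}+\frac{\kappa M\tau LR^2}{T}\Big).$$

If $\kappa$ is replaced by $\sqrt n\,\kappa$ throughout, the same bounds hold for $\mathbb Ef(\frac1T\sum_tz_i(t+1))-f(x^\star)$ at each node $i$.

**Theorem 5.3 (Non-convex Objectives).** Let Assumptions 1–6 and (2) hold. Suppose that $f(0)-\inf f\le\Delta$ and that $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. For $0<\alpha\le\alpha_0$ and $T\ge1$, Algorithm 2 satisfies

$$\max\Big\{\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x(t))\|^2,\ L^2\Psi\Big\}\le\frac{3\Delta}{\alpha T}+\frac{2\alpha L\sigma^2}{n}+42\alpha^2L^2\Gamma^2.\tag{5}$$

For $\alpha=\min\{\alpha_0,\ (n\Delta/(L\sigma^2T))^{1/2},\ (\Delta/(L^2\Gamma^2T))^{1/3}\}$, the right side is

$$O\Big(\sigma\sqrt{\frac{L\Delta}{nT}}+\Big(\frac{L\Delta\Gamma}{T}\Big)^{2/3}+\frac{\kappa M\tau L\Delta}{T}\Big).$$

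**Remark 1.** Taheri et al. and Toghani and Uribe assume $\mathbb E\|g_i\|^2\le G^2$ at every point. This implies our hypotheses with $\sigma,\zeta\le G$. Under it, Lemma C.1 gives $\Psi\le36\alpha^2\kappa^2M^2\tau^2G^2$ for every $\alpha$. For the standard weights, Proposition 2.1 shows that $\kappa^2\tau^2$ is at most a constant times the factor $nC^2/(\delta^2(1-\lambda)^2)$ of Taheri et al. When $A$ is doubly stochastic, $\kappa=1$, and our rates have the form obtained by Koloskova et al. (2020) for exact communication.

Unbiased quantizers can be coarser.

**Theorem 5.4 (Unbiased Quantizers).** For unbiased quantizers, condition (2) may be weakened to

$$\omega_i^2<\theta_i\quad\text{for every }i.$$

Precisely, put $\rho=\max_i\omega_i/\sqrt{\theta_i}$ and $h=\max_i\max\{\frac{a_{ii}}{1-a_{ii}},\frac{1-a_{ii}}{a_{ii}}\}$. Then Theorems 5.1–5.3 hold with $M=1+2h^2/(1-\rho)$ and with the right side of (3) multiplied by $h$.

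**Example 2 (Low-precision quantizer).** The $s$-level quantizer of Alistarh et al. (2017) is unbiased and has $\omega^2\le d/s^2$. With the standard weights, node $i$ may use any $s>\sqrt{d(2d_i^{\rm out}-1)}$. It can therefore choose its precision from its own out-degree.

**Theorem 5.5 (Sharpness).** In each case below there are quantizers satisfying Assumption 3 with the stated behavior, already for $d=1$.

(a) Let the graph, without its self-loops, be bipartite, and let $A$ be any weight matrix satisfying Assumption 2. If $\omega_i\ge\theta_i$ for all $i$, Algorithm 1 fails to converge for some input. If $\omega_i>\theta_i$ for all $i$, it diverges exponentially. In the latter case there are also smooth convex losses with bounded gradients and $\sigma=0$ such that both $\Psi$ and the left side of (4) tend to infinity, for any step sizes $\alpha\ge T^{-O(1)}$.

(b) Let the graph be a directed cycle with any weights, and let $\omega_i^2\ge\theta_i$ for all $i$. Then, with unbiased quantizers, Algorithm 1 fails to converge to the mean in mean square from every nonzero input.

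(c) For any $a_{11}\in(0,1)$ and $\omega_1>\theta_1$, there is a two-node network on which Algorithm 1 diverges although node 2 communicates exactly.

Coarser quantizers are handled by increasing the self-weights.

**Corollary 5.6 (Arbitrary Compression).** Let $\omega_i\le\omega<1$, and run the algorithms with $A_\gamma=(1-\gamma)I+\gamma A$. Condition (2) holds whenever $0<\gamma<(1-\omega)/(1+\omega)$. For $\gamma=(1-\omega)/4$, Theorems 5.1–5.3 hold with

$$M=2,\qquad \tau=\frac{4\tau(A)}{1-\omega},$$

and with $\kappa$ replaced by its upper bound for $A$ in Proposition 2.1.

**Remark 2.** Conditions (1) and (2) are not nested when self-weights are very small. However, $(I+A)/2$ has $\theta_i\ge1/3$ and at most twice the mixing time of $A$, whereas (1) never permits $\omega>1/6$.

**Remark 3.** Theorems 5.1–5.3 also hold if every $a_{ii}$ in the definitions of $\theta_i$ and $\tau$ is replaced by a common $a\in(0,1)$ with $\|A-aI\|_\phi\le1-a$. The proofs use the diagonal only through Lemma A.1 for $A$ and its adjoint, and for a common $a$ that lemma is equivalent to this norm inequality. For symmetric $A$, the choice $a=(1+\lambda_{\min})/2$ recovers the threshold of Carli et al.

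**Remark 4.** With the standard weights, Corollary 5.6 gives an error that decays exponentially with time constant

$$O\Big(\frac1{1-\omega}\min\Big\{\frac1{1-\beta},\frac{\log(2Cn)}{1-\lambda}\Big\}\Big).$$

The corresponding bound of Toghani and Uribe is of order $C/((1-\omega)^2(1-\lambda)^2)$, suppressing powers of $\|A-I\|_2$. Their gossip scheme updates $y$ with $A$ instead of $A_\gamma$, and our proof covers that version too.

## 6 Comparison on the Directed Cycle

The directed cycle with standard weights has $\kappa=1$ and $\tau=\Theta(n^2)$. The table gives the orders of the resulting bounds. Its last column assumes bounded gradients, so that all four results apply.

| Analysis | Admissible $\omega$ | Gossip time constant | $\Psi/(\alpha^2G^2)$ |
|---|---|---|---|
| Taheri et al., undamped | $O(n^{-2})$ | $n^2$ | $n^5$ (a per-node bound) |
| This paper, undamped | any fixed $\omega<1/3$, or $\omega<1/\sqrt3$ if unbiased | $n^2$ | $n^4$ |
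| Toghani–Uribe, damped | $\omega<1$ | $n^4/(1-\omega)^2$ | $n^8/(1-\omega)^2$ |
| This paper, damped | $\omega<1$ | $n^2/(1-\omega)$ | $n^4/(1-\omega)^2$ |

A quantizer with error $\omega$ and $b$-bit outputs obeys $\omega^24^{b/d}\ge1$ (Safaryan et al., 2020). Hence (1) forces $2\log_2n-O(1)$ bits per coordinate on the cycle. Example 2 needs $O(1)$ bits per coordinate in expectation with the encoding of Alistarh et al., in addition to the norm and the scalar $y_i$.

## 7 Conclusion and Future Work

The precision that quantized push-sum needs at a node can be set from that node's self-weight alone, and the resulting threshold cannot be raised in general. Our sharpness results concern the whole class in Assumption 3; a particular quantizer or network may tolerate more. We do not claim that the lower-order terms are minimax optimal among all algorithms. It would be interesting to extend the energy identity to gradient tracking and to time-varying weights.

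# Appendix

### Notation

Put $p=n\phi$, $b_i=1-a_{ii}$ and $r_i=a_{ii}/b_i$. Then

$$\theta_i=\frac{r_i}{r_i+2},\qquad r_i=\frac{2\theta_i}{1-\theta_i},\qquad r_i+1\le\tau.$$

For positive weights $c=(c_i)$, define

$$\langle X,X'\rangle_c=\frac1n\sum_i\frac{c_i}{p_i}\langle x_i,x_i'\rangle,\qquad \|X\|_c^2=\langle X,X\rangle_c,\qquad [\![F]\!]_c^2=\sum_{t=1}^T\mathbb E\|F(t)\|_c^2.$$

We omit $c$ when $c=\mathbf 1$. Thus $\|\cdot\|$ now means $\|\cdot\|_\phi$ for arrays with $n$ rows and for operators on them. In this inner product $\Pi$ is an orthogonal projection, and $A\Pi=\Pi A=\Pi$. Write $X^\perp=(I-\Pi)X$. The definitions give

$$\|X\|^2\le\frac{|X|^2}{p_{\min}},\qquad \frac1n\sum_i\frac{\|x_i\|^2}{y_i(t+1)^2}\le\kappa^2p_{\min}\|X\|^2.\tag{6}$$

All iterates have finite second moments, by induction on $t$.

## A Energy Estimates

The first lemma is a node-wise form of the standard inequality for averaged operators.

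**Lemma A.1.** For every $X$,

$$\|AX\|^2+\|(A-I)X\|_r^2\le\|X\|^2.$$

Equality holds if the graph is a directed cycle.

*Proof.* Let $u_i=b_i^{-1}\sum_{j\ne i}a_{ij}x_j$. Row $i$ of $AX$ is $a_{ii}x_i+b_iu_i$, and

$$\|a_{ii}x_i+b_iu_i\|^2+r_i\|b_i(u_i-x_i)\|^2=a_{ii}\|x_i\|^2+b_i\|u_i\|^2.$$

Since $\sum_{j\ne i}a_{ij}p_j=b_ip_i$, Cauchy–Schwarz gives

$$\frac{b_i\|u_i\|^2}{p_i}\le\sum_{j\ne i}\frac{a_{ij}\|x_j\|^2}{p_j}.$$

Sum over $i$ and use $\sum_{i\ne j}a_{ij}=b_j$. On a cycle each Cauchy–Schwarz sum has one term, so equality holds. ∎

In particular, $\|A^t-\Pi\|$ is nonincreasing and at most $1$. This fact and telescoping of Lemma A.1 give

$$\sum_{t\ge0}\|A^tX^\perp\|^2\le\tau\|X^\perp\|^2,\qquad\sum_{t\ge0}\|(A-I)A^tX\|_r^2\le\|X^\perp\|^2.\tag{7}$$

*Proof of Proposition 2.1.* The bound in $\beta$ follows from $\|A^t-\Pi\|\le\beta^t$. For $K=A^t-\Pi$ we have $\sum_j|K_{ij}|p_j\le2p_i$ and $\sum_i|K_{ij}|\le\sqrt nC\lambda^t$. Cauchy–Schwarz, as above, gives $\|K\|^2\le2\sqrt nC\lambda^t$. Bound the first $\lceil\log(2C\sqrt n)/(1-\lambda)\rceil$ terms of the series by $1$. The remaining terms sum to at most $1/(1-\sqrt\lambda)\le2/(1-\lambda)$.

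Letting $t\to\infty$ in the definition of $\kappa$ gives $\kappa\ge1/p_{\min}\ge1$. From $\mathbf 1\ge p/p_{\max}$ we get $A^t\mathbf 1\ge p/p_{\max}$. Hence $\kappa\le p_{\max}/p_{\min}$ and $\kappa^2\le p_{\max}/(p_{\min}\delta)$. Finally, $p_{\min}\ge\delta$ and $p_{\max}\le\sqrt n\|\Pi\|_2\le2C\sqrt n$. ∎

The threshold comes from the next lemma.

**Lemma A.2.** For any $Y,E$, let $D=(A-I)(Y+E)$. Then

$$\|Y+D\|^2+\|D-E\|_\theta^2\le\|Y\|^2+\|E\|_{1/\theta}^2.$$

*Proof.* Apply Lemma A.1 to $Y+E$ and expand:

$$\|Y+D\|^2-\|Y\|^2+2\langle D,E\rangle+\|D\|_r^2\le0.$$

For vectors $u,e$, a scalar $r>0$ and $\theta=r/(r+2)$, comparison of coefficients gives

$$2\langle u,e\rangle+r\|u\|^2=\theta\|u-e\|^2-\frac{\|e\|^2}{\theta}+\frac{r+1}{r(r+2)}\|ru+2e\|^2.$$

Use this identity in each row and discard the last term. ∎

For a sequence $F$, define $(\mathcal KF)(t)=\sum_{s=1}^tA^{t-s}F(s)^\perp$. The operator $\mathcal K$ has norm at most $\tau$. A factor $A-I$ on either side reduces this to order $\sqrt\tau$.

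**Lemma A.3.** For every square-integrable sequence $F$:

(i) $[\![\mathcal KF]\!]\le\tau[\![F]\!]$ and $[\![(A-I)\mathcal KF]\!]_r\le\sqrt{2\tau}\,[\![F]\!]$.

(ii) If $F$ is a martingale difference sequence, then $[\![\mathcal KF]\!]\le\sqrt\tau\,[\![F]\!]$ and $[\![(A-I)\mathcal KF]\!]_r\le[\![F]\!]$.

(iii) $[\![\mathcal K(A-I)F]\!]\le\sqrt{2\tau}\,[\![F]\!]_{1/r}$.

*Proof.* (i) The first bound is Young's convolution inequality. Put $S=\mathcal KF$ and $S(0)=0$. Since $AS(t-1)=S(t)-F(t)^\perp$, we have $\|S(t)\|^2\le\|AS(t-1)\|^2+2\langle S(t),F(t)\rangle$. Lemma A.1 then gives

$$\|(A-I)S(t)\|_r^2\le\|AS(t-1)\|^2-\|AS(t)\|^2+2\langle S(t),F(t)\rangle.$$

The expected sum over $t$ is at most $2[\![S]\!][\![F]\!]\le2\tau[\![F]\!]^2$.

(ii) Cross terms between different $F(s)$ vanish in expectation. Apply (7) to each $F(s)$.

(iii) The adjoint of $A$ is $A^*=\operatorname{diag}(p)A^T\operatorname{diag}(p)^{-1}$. It is column stochastic and has the same diagonal, stationary vector and $\tau$ as $A$. So (i) applies to $A^*$. For any sequence $F'$,

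$$\mathbb E\sum_{t=1}^T\langle(\mathcal K(A-I)F)(t),F'(t)\rangle=\mathbb E\sum_{s=1}^T\Big\langle F(s),(A^*-I)\sum_{t=s}^T(A^*)^{t-s}F'(t)^\perp\Big\rangle.$$

By weighted Cauchy–Schwarz and (i) with time reversed, this is at most $[\![F]\!]_{1/r}\sqrt{2\tau}\,[\![F']\!]$. Take $F'=\mathcal K(A-I)F$. ∎

We now turn to the algorithms. Let $E(t)$ and $V(t)$ have rows $e_i(t)$ and $v_i(t)$. Since $\hat X(t+1)=X(t)+E(t)$,

$$X(t+1)=AX(t)+(A-I)E(t)+B(t)+N(t).$$

In Algorithm 1, $B=N=0$. In Algorithm 2, row $i$ of $B(t)$ is $-\alpha\nabla f_i(z_i(t+1))$, and row $i$ of $B(t)+N(t)$ is $-\alpha g_i(t)$.

Split $X=X^\circ+Y$, where $X^\circ(1)=X(1)$, $Y(1)=0$, and

$$X^\circ(t+1)=AX^\circ(t)+B(t)+N(t),\qquad Y(t+1)=AY(t)+(A-I)E(t).$$

Thus $Y$ collects the quantization errors and $\Pi Y=0$. By Lemma A.3(iii),

$$[\![Y(\cdot+1)]\!]^2\le2\tau[\![E]\!]_{1/r}^2.\tag{8}$$

Also $V(t+1)=X(t+1)-X(t)-E(t)=H(t)+J(t)+N(t)$, where

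$$H=(A-I)X^\circ+B,\qquad J=(A-I)(Y+E)-E.$$

Summing Lemma A.2 along $Y$ gives

$$[\![J]\!]_\theta^2\le[\![E]\!]_{1/\theta}^2.\tag{9}$$

**Lemma A.4.** Assume (2) and put $m=M-1$. From any square-integrable initial state,

$$[\![E]\!]_{1/r}^2\le\frac{m^2}{4}[\![H]\!]_r^2+\frac m2\Big(\mathbb E\|V(1)\|_\theta^2+[\![N]\!]^2\Big).$$

*Proof.* By continuity we may assume that every $\omega_i>0$. Let $\varepsilon_i^2,\eta_i^2,\nu_i^2,\xi_i^2$ be the contributions of row $i$ to $[\![E]\!]^2$, $[\![H]\!]^2$, $[\![J]\!]^2$ and $\mathbb E\|V(1)\|^2+[\![N]\!]^2$, respectively.

The noise $N(t)$ has mean zero given $H(t)$ and $J(t)$. Assumption 3 and the triangle inequality therefore give

$$\varepsilon_i^2\le\omega_i^2\big((\eta_i+\nu_i)^2+\xi_i^2\big).\tag{10}$$

By convexity, $(\eta_i+\nu_i)^2\le\frac{\theta_i}{\omega_i}\nu_i^2+\frac{\theta_i}{\theta_i-\omega_i}\eta_i^2$. With $k_i=\omega_i\theta_i/(\theta_i-\omega_i)$, we obtain

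$$\frac{\varepsilon_i^2}{\omega_i}\le\theta_i\nu_i^2+k_i\eta_i^2+\omega_i\xi_i^2.$$

Sum over $i$, apply (9), and use $1/\omega_i-1/\theta_i=1/k_i$:

$$\sum_i\frac{\varepsilon_i^2}{k_i}\le\sum_ik_i\eta_i^2+\sum_i\omega_i\xi_i^2.$$

Finally, $2k_i/r_i=\omega_i(1-\theta_i)/(\theta_i-\omega_i)\le m$ and $\omega_i\le\theta_i\le1$. ∎

## B Proof of Theorem 5.1: Quantized Gossip

Let $\mathcal L(t)=\mathbb E\|X(t)^\perp\|^2+\mathbb E\|V(t)\|_\theta^2$. Apply Lemma A.2 to $X(t)^\perp$ and $E(t)$. Since $\mathbb E\|E(t)\|_{1/\theta}^2\le\mathbb E\|V(t)\|_\theta^2$, the sequence $\mathcal L$ is nonincreasing.

Next we bound its sum. Here $X^\circ(t)=A^{t-1}X(1)$, so (7) gives $[\![H]\!]_r^2\le\mathbb E\|X(1)^\perp\|^2$. By Lemma A.4,

$$\Xi:=2\tau[\![E]\!]_{1/r}^2\le\tau(m^2/2+m)\mathcal L(1).$$

By (8), (9) and $r_i/\theta_i=r_i+2\le2\tau$, both $[\![Y(\cdot+1)]\!]^2$ and $[\![J]\!]_\theta^2$ are at most $\Xi$. Using (7) and $2\theta_i\le r_i$,

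$$\begin{aligned}
\sum_{t=1}^{T+1}\mathcal L(t)&\le2\tau\mathbb E\|X(1)^\perp\|^2+2\Xi+\mathbb E\|V(1)\|_\theta^2+2[\![H]\!]_\theta^2+2\Xi\\
&\le\tau(3+4m+2m^2)\mathcal L(1)\le3M^2\tau\mathcal L(1).
\end{aligned}$$

The initial state was arbitrary, so the same bound holds starting from any time $s$. By monotonicity, $(k+1)\mathcal L(s+k)\le3M^2\tau\mathcal L(s)$. Take $k=\lfloor3eM^2\tau\rfloor$ and iterate:

$$\mathcal L(t+1)\le e^{1-t/(9M^2\tau)}\mathcal L(1).$$

Similarly $(k+1)\|A^k-\Pi\|\le\tau$, and submultiplicativity gives

$$\|A^t-\Pi\|^2\le\|A^t-\Pi\|\le e^{1-t/(e\tau)}.\tag{11}$$

The mean $\bar x=\bar x(1)$ is conserved, so

$$X(t+1)-y(t+1)\bar x=X(t+1)^\perp-\big((A^t-\Pi)\mathbf 1\big)\bar x.$$

By (6), $\mathcal L(1)\le2|X(1)|^2/p_{\min}$ and $\|\mathbf 1\bar x\|^2\le|X(1)|^2/p_{\min}$. The second part of (6) now gives (3), with constant $2(2e+e)<17$. ∎

## C Proof of Theorem 5.2: Convex Objectives

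The following lemma does not use convexity.

**Lemma C.1.** Let $P=\frac1{nT}\sum_{t\le T}\sum_i\mathbb E\|\nabla f_i(z_i(t+1))\|^2$. For every $\alpha>0$,

$$\sqrt\Psi\le3\alpha\kappa M\big(\tau\sqrt P+\sqrt\tau\,\sigma\big).$$

*Proof.* Here $X(1)=V(1)=0$. Put $\bar B=\alpha\sqrt{TP/p_{\min}}$ and $\bar N=\alpha\sigma\sqrt{T/p_{\min}}$. By (6), $[\![B]\!]\le\bar B$ and $[\![N]\!]\le\bar N$. Lemma A.3(i)–(ii) and $r_i\le\tau$ give

$$[\![H]\!]_r\le(1+\sqrt2)\sqrt\tau\,\bar B+\bar N.$$

Combining this with (8) and Lemma A.4,

$$[\![Y(\cdot+1)]\!]\le\Big(1+\frac1{\sqrt2}\Big)m\tau\bar B+\Big(\frac m{\sqrt2}+\sqrt m\Big)\sqrt\tau\,\bar N.$$

Let $S(t)=X^\circ(t)-y(t)\bar x(t)$ and $U=B+N$. Then $S(1)=0$ and

$$S(t+1)=AS(t)+U(t)-y(t+1)\bar u(t).$$

The deterministic linear map $U\mapsto U-y(t+1)\bar u$ takes values in $\ker\Pi$. Its output has norm at most $2|U|/\sqrt{p_{\min}}$, because $\|y(t+1)\|\le\|\mathbf 1\|\le p_{\min}^{-1/2}$. Applying Lemma A.3 separately to the images of $B$ and $N$ gives

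$$[\![AS]\!]\le2\tau\bar B+2\sqrt\tau\,\bar N.$$

Finally, $W(t+1)-y(t+1)\bar x(t)=AS(t)+Y(t+1)$. By the bounds above, this sequence has norm at most $3M(\tau\bar B+\sqrt\tau\bar N)$. Apply (6). ∎

We will use the lemma in the following form. Suppose $\alpha\le\alpha_0$ and $\sqrt P\le L\sqrt\Psi+\zeta+u$ for some number $u\ge0$. Then $\sqrt\Psi\le3\alpha\Gamma+\frac14\sqrt\Psi+\frac u{4L}$, and hence

$$L^2\Psi\le32\alpha^2L^2\Gamma^2+\tfrac29u^2.\tag{12}$$

Write $\psi_t=\frac1n\sum_i\|z_i(t+1)-\bar x(t)\|^2$ and $\bar g_t=\frac1n\sum_i\nabla f_i(z_i(t+1))$. Since $\mathbf 1^T(A-I)=0$, the increment $\bar x(t+1)-\bar x(t)$ has conditional mean $-\alpha\bar g_t$ and conditional variance at most $\alpha^2\sigma^2/n$.

Now let the $f_i$ be convex. Put $F_t=f(\bar x(t))-f(x^\star)$ and $\bar F=\frac1T\sum_t\mathbb EF_t$. Convexity and smoothness give

$$\frac1n\sum_i\|\nabla f_i(\bar x(t))-\nabla f_i(x^\star)\|^2\le2LF_t.$$

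So (12) holds with $u^2=2L\bar F$, that is,

$$L\Psi\le32\alpha^2L\Gamma^2+\tfrac49\bar F.\tag{13}$$

They also give $\langle\bar g_t,\bar x(t)-x^\star\rangle\ge F_t-\frac L2\psi_t$ and $\|\bar g_t\|^2\le2L^2\psi_t+4LF_t$. Expand $\mathbb E\|\bar x(t+1)-x^\star\|^2$ and telescope:

$$(2-4\alpha L)\bar F\le\frac{R^2}{\alpha T}+\frac{\alpha\sigma^2}n+(1+2\alpha L)L\Psi.$$

Since $\alpha L\le1/12$ and $\frac53-\frac76\cdot\frac49\ge1$, inequality (13) yields

$$\bar F\le\frac{R^2}{\alpha T}+\frac{\alpha\sigma^2}n+38\alpha^2L\Gamma^2.$$

By smoothness, $f(z)-f(x^\star)\le2F_t+L\|z-\bar x(t)\|^2$ for every $z$. The left side of (4) is therefore at most

$$2\bar F+L\Psi\le\tfrac{22}9\bar F+32\alpha^2L\Gamma^2,$$

which proves (4).

A single node has time-averaged consensus error at most $n\Psi$. Lemma C.1 holds with $(n\Psi,\sqrt n\kappa)$ in place of $(\Psi,\kappa)$, and so does the rest of the argument. Jensen's inequality then gives the last assertion. ∎

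## D Proof of Theorem 5.3: Non-convex Objectives

Let $\Phi=\frac1T\sum_t\mathbb E\|\nabla f(\bar x(t))\|^2$. The triangle inequality gives $\sqrt P\le L\sqrt\Psi+\zeta+\sqrt\Phi$, so (12) holds with $u^2=\Phi$.

Use smoothness, $\alpha L\le1$, and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$:

$$\mathbb Ef(\bar x(t+1))\le\mathbb Ef(\bar x(t))-\frac\alpha2\mathbb E\|\nabla f(\bar x(t))\|^2+\frac\alpha2\mathbb E\|\bar g_t-\nabla f(\bar x(t))\|^2+\frac{\alpha^2L\sigma^2}{2n}.$$

Since $\|\bar g_t-\nabla f(\bar x(t))\|^2\le L^2\psi_t$, summation gives

$$\Phi\le\frac{2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}n+L^2\Psi.$$

Insert (12), move $\frac29\Phi$ to the left, and multiply by $9/7$. This proves (5) for $\Phi$. The bound for $L^2\Psi$ follows from (12), because $\frac{32}{42}+\frac29<1$. ∎

## E Proof of Theorem 5.4: Unbiased Quantizers

We first replace Lemma A.2. Let $E^j$ be $E$ with all rows except row $j$ set to zero, and let $D^j=(A-I)E^j$. Row $j$ of $D^j$ is $-b_je_j$. Lemma A.1 applied to $E^j$ gives $\|D^j\|^2+\|D^j\|_r^2\le2b_j\|E^j\|^2$. Therefore

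$$\|D^j\|^2+\|D^j-E^j\|_r^2\le(2b_j+2r_jb_j+r_j)\|E^j\|^2=(r_j+2)\|E^j\|^2.$$

Let $Y$ be determined by the past, and put $D=(A-I)(Y+E)$. Then

$$Y+D=AY+\sum_jD^j,\qquad D-E=(A-I)Y+\sum_j(D^j-E^j).$$

All cross terms vanish in expectation, so

$$\mathbb E\|Y+D\|^2+\mathbb E\|D-E\|_r^2\le\mathbb E\|Y\|^2+\mathbb E\|E\|_{r+2}^2.\tag{14}$$

On a directed cycle this is an equality. Summing (14) gives $[\![J]\!]_r^2\le[\![E]\!]_{r+2}^2$.

Now multiply (10) by $r_i+2$ and sum over $i$. Use $(r_i+2)\omega_i^2\le\rho^2r_i$ and $\rho^2(\eta_i+\nu_i)^2\le\rho\nu_i^2+\eta_i^2/(1-\rho)$. With $q=1/(1-\rho)$, this gives

$$[\![E]\!]_{r+2}^2\le q^2[\![H]\!]_r^2+q\big(\mathbb E\|V(1)\|_r^2+h[\![N]\!]^2\big).\tag{15}$$

Also $[\![E]\!]_{1/r}^2\le\frac h2[\![E]\!]_{r+2}^2$. When $V(1)=0$, the conclusion of Lemma A.4 therefore holds with $m=2h^2q$. Appendices C and D use the quantizers only through that conclusion, so both learning theorems follow.

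For gossip, use $\mathcal L(t)=\mathbb E\|X(t)^\perp\|^2+\mathbb E\|V(t)\|_r^2$. It is nonincreasing by (14). By (7) and (15), $[\![E]\!]_{r+2}^2\le q^2\mathcal L(1)$. The decomposition in Appendix B gives

$$\sum_{t\ge1}\mathcal L(t)\le(2\tau+2\tau hq^2+2+2q^2)\mathcal L(1)\le3M^2\tau\mathcal L(1).$$

The rest of that proof is unchanged, except that now $\mathcal L(1)\le2h|X(1)|^2/p_{\min}$. ∎

## F Proof of Theorem 5.5: Sharpness

**(a)** Let $s_i=\pm1$ label the two sides of the graph. For $\mu\ge1$, put

$$c_i=1-\frac{2b_i}{1+\mu},\qquad\omega_i'=\frac{\mu c_i}{2b_i+c_i},\qquad Q_i(t)=(1+\omega_i')v_i(t).$$

At $\mu=1$ we have $\omega_i'=\theta_i$, so these quantizers are admissible. If all $\omega_i>\theta_i$, they remain admissible for some $\mu>1$, by continuity. The estimates obey the stable recursion

$$\hat x_i(t+1)=(1+\omega_i')x_i(t)-\omega_i'\hat x_i(t),\qquad0<\omega_i'<1.\tag{16}$$

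Let $\ell(t)=\sum_is_i(x_i(t)-c_i\hat x_i(t))$. Bipartiteness gives $[s^T(A-I)]_j=-2b_js_j$. Moreover $(2b_i+c_i)(1+\omega_i')=1+\mu$ and $(2b_i+c_i)\omega_i'=\mu c_i$. Hence

$$\ell(t+1)=-\mu\ell(t)-\alpha\sum_is_ig_i(t),$$

where the last term is absent for Algorithm 1.

For Algorithm 1, choose an input with $\ell(1)\ne0$. If all $z_i(t)$ converged, then so would all $x_i(t)$, and by (16) so would $\ell(t)$. This is impossible. Also, (16) gives $|\ell(t)|=O(\max_{i,\,t'\le t}|x_i(t')|)$, so the divergence is exponential when $\mu>1$.

For Algorithm 2, take $\mu>1$, let $\bar s$ be the mean of the $s_i$, and set

$$f_i(x)=(s_i-\bar s)x+\eta\sqrt{1+x^2},\qquad\eta=\tfrac12(1-\bar s^2)(1-1/\mu)^2>0.$$

These losses are convex and smooth, with $|f_i'|\le3$. The quantity $\sum_is_ig_i(t)$ is within $n\eta$ of $n(1-\bar s^2)$. Since $\ell(1)=0$,

$$|\ell(T+1)|\ge\alpha n\mu^{T-1}\Big[(1-\bar s^2)\Big(1-\frac1\mu\Big)-\frac{\eta}{1-1/\mu}\Big],$$

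and the bracket is positive. Now $|x_i(t+1)|\le n|z_i(t+1)|+3\alpha$. Therefore

$$\max_{i,\,t\le T}|z_i(t+1)|\ge\alpha(c\mu^T-3)$$

for some $c>0$ independent of $\alpha$ and $T$. Both claims follow, since $f(z)-\min f\ge\max\{0,\eta(|z|-1)\}$ and $|\bar x(t)|\le3\alpha T$.

**(b)** Let $Q_i(t)=(1\pm\sqrt{\theta_i})v_i(t)$, with independent fair signs. Then $\|E(t)\|_{r+2}^2=\|V(t)\|_r^2$. Equality in (14) shows that $\mathbb E\|X(t)^\perp\|^2+\mathbb E\|V(t)\|_r^2$ is constant in $t$. It is positive because $V(1)=X(1)\ne0$.

Suppose that all $z_i(t)$ tended to $\bar x(1)$ in mean square. Then $X(t)^\perp$ and $X(t+1)-X(t)$ would tend to zero. Since $V(t+1)=X(t+1)-X(t)-E(t)$ and $\max_i\theta_i<1$, so would $V(t)$. This is a contradiction.

**(c)** Let $\omega=\omega_1$, $Q_1(t)=(1+\omega)v_1(t)$, and $x_1(1)=-x_2(1)=1$. Then $x_2=-x_1$ at all times, and $(x_1,\hat x_1)$ evolves by the matrix

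$$\begin{pmatrix}a_{22}-b_1(1+\omega)&b_1\omega\\1+\omega&-\omega\end{pmatrix}.$$

Its characteristic polynomial at $-1$ equals $(1+a_{22})(1-\omega)-b_1(1+\omega)$. The hypothesis $\omega>\theta_1$ says that $b_1(1+\omega)>1-\omega$, so this value is negative for small $a_{22}>0$. The matrix then has two distinct real eigenvalues, one of them below $-1$. The initial state $(1,0)$ is not an eigenvector, so the state is unbounded. By the stable recursion (16), with $\omega_1'=\omega$, the coordinate $x_1$ is unbounded, and hence so is $z_1$. ∎

## G Proof of Corollary 5.6: Arbitrary Compression

The self-weights of $A_\gamma$ are at least $1-\gamma$, so its thresholds are at least $(1-\gamma)/(1+\gamma)$. This exceeds $\omega$ when $\gamma<(1-\omega)/(1+\omega)$. For $\gamma=(1-\omega)/4$,

$$M-1\le\frac{2\omega\gamma}{1-\omega-\gamma(1+\omega)}\le1.$$

The stationary vector is unchanged. By the binomial expansion,

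$$\sum_{t\ge0}\|A_\gamma^t-\Pi\|\le\sum_{s\ge0}\|A^s-\Pi\|\sum_{t\ge s}\binom ts\gamma^s(1-\gamma)^{t-s}=\frac1\gamma\sum_{s\ge0}\|A^s-\Pi\|.$$

The second entry in the definition of $\tau$ also scales by $1/\gamma$, so $\tau(A_\gamma)\le\tau(A)/\gamma$. The same expansion gives $[A_\gamma^t\mathbf 1]_i\ge\delta$. The bounds on $\kappa$ used only this inequality and $\phi$, so they remain valid.

Finally, the proof of Theorem 5.1 uses $y$ only through (6) and (11). Both hold with these bounds if $y$ is updated with $A$, as claimed in Remark 4. ∎
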